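# Exact recovery in the presence of outliers: the breakdown point of non-convex boosting losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\gamma$-robust losses of Li and Bradic allow a boosting algorithm to give up on mislabeled observations. We ask how much mislabeling can be absorbed while the fitted boundary remains exactly that of the clean data. For linear scores and symmetric log-concave features, the answer depends on the loss $\phi$ alone. In terms of the weight function $w=-\phi'$, it is
$$\varepsilon^*(\phi)=\int_0^\infty v\,w(v)\,dv\Big/\int_{-\infty}^\infty |v|\,w(v)\,dv .$$
For the two-robust loss this is $\frac12-\frac1{4\log 2}\approx13.9\%$. Below this level, however the flip probabilities depend on the features, the risk has no critical point and the influence function vanishes off the boundary. Boosting then attains error $O(d\log^3n/n)$ without regularization or early stopping. Above this level, every design admits a pattern of flips that biases the fit. For Gaussian features and uniform flips, the empirical risk minimizer converges at rate $n^{-1}$ below the threshold, $n^{-3/5}$ at it, and $n^{-1/2}$ above it.

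## 1 Introduction

Training labels are often wrong, and errors are seldom spread evenly over the feature space. Boosting with a convex loss handles such data poorly. Long and Servedio (2010) showed that even uniform label noise can reduce it to guessing. Losses for which $\phi(v)+\phi(-v)$ is constant tolerate label noise (Ghosh et al., 2015), but they cannot estimate class probabilities (Charoenphakdee et al., 2019). Van Rooyen et al. (2015) conjectured that no strictly proper loss with a link onto $\mathbb R$, convex or not, is noise tolerant over linear scores for all distributions.

Our starting point is the work of Li and Bradic (2018). Their *Arch boosting losses* estimate class probabilities, yet may be bounded, as the $\gamma$-robust losses are. They give a condition under which one boosting step remains a descent direction for the clean data, and they bound the influence function of a regularized fit. In simulations they also observe a breakdown point, about 15% for $\gamma=2$, which rises as $\gamma$ decreases. Their theory does not produce such a number. This suggests a question: *does a robust loss have a definite noise level below which outliers leave no trace on the fitted boundary, and can that level be read off from its weights?*

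One might expect the level to be zero. An Arch boosting loss prefers a finite score wherever labels are noisy, and with finite scores the outliers keep positive weight. We show that the level is positive exactly when the weight function has a finite first moment, and we compute it. It is the same in every dimension $d\ge2$ and for every symmetric log-concave design. It is a classification analogue of the exact fit point of robust regression (Rousseeuw and Leroy, 1987). The main step is an inequality for sections of symmetric convex sets. It implies that, below the threshold, moving *any* coefficient vector in the true direction lowers the risk.

The closest results concern halfspaces with bounded (Massart) noise. Awasthi et al. (2015, 2016) proved that one-shot minimization fails for the hinge loss and for broad classes of continuous losses. In those results the scale of the score is not free. Diakonikolas et al. (2020) run projected stochastic gradient descent on a symmetric sigmoid whose width is tuned to the target error $e$, using $\tilde O(d/e^4)$ observations. Zhang et al. (2020) reach $\tilde O(d/e)$ with a schedule of shrinking bands; see also Zhang and Li (2021). These algorithms do not need a symmetric design. Like the last two papers, we use the perceptron device of correlating the update with the true direction.

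For symmetric designs we obtain the near-optimal sample size from one fixed, probability-estimating loss, with no projection, bandwidth or schedule. We also identify the exact noise level at which recovery stops being possible. Attractors at infinity for gradient descent were studied by Blackmore et al. (1996), but we know of no earlier form of this threshold or of the rate at the threshold.

Section 2 describes the model and the algorithm, and Section 3 introduces $\varepsilon^*(\phi)$. Section 4 treats the shape of the risk, the breakdown point, the influence function and the rates of convergence. Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2 Arch Boost with linear weak hypotheses

**Assumption 1.** The vector $X\in\mathbb R^d$, $d\ge2$, has an even log-concave density $f$ and identity covariance.

The covariance condition amounts to a choice of coordinates. Fix a unit vector $\theta^*$, and put $G=\langle\theta^*,X\rangle$ and $Y^*=\operatorname{sign}G$. The observed label $Y\in\{-1,1\}$ satisfies
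$$\mathbb P(Y\ne Y^*\mid X)=\eta(X)\le\varepsilon ,$$
where the flip function $\eta$ is otherwise arbitrary. For $\theta\in\mathbb R^d$ write $F=\langle\theta,X\rangle$ and
$$R(\theta)=\mathbb E\,\phi(YF),\qquad \operatorname{err}(\theta)=\mathbb P(Y^*F\le0),\qquad L^*=\mathbb E\,\eta(X).$$
The empirical risk of $n$ independent observations is $\hat R$. Let $\vartheta(\theta)\in[0,\pi]$ be the angle between $\theta$ and $\theta^*$, with $\vartheta(0)=\pi$.

We use the Arch Boost weights $w=-\phi'$ with linear weak hypotheses. Let $K$ be a Lipschitz constant of $w$, and let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$.

> **Algorithm 1.** Take $\theta_0=0$ and $0<\alpha\le1/\max(1,K\|\hat\Sigma\|)$. For $t=0,1,\dots$:
>
> (a) Set $w_i=w(Y_i\langle\theta_t,X_i\rangle)$ and $\hat\mu(h)=n^{-1}\sum_iw_iY_i\langle h,X_i\rangle$.
>
> (b) Obtain a unit vector $h_t$ with $\hat\mu(h_t)\ge\kappa\max_{\|h\|=1}\hat\mu(h)$.
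>
> (c) Set $\theta_{t+1}=\theta_t+\alpha\hat\mu(h_t)h_t$.

The constant $\kappa\in(0,1]$ measures the quality of the weak learner. Choosing the best signed feature gives $\kappa=d^{-1/2}$, and $\kappa=1$ is gradient descent. The *population version* replaces sample averages by expectations.

## 3 Robust loss functions

### 3.1 A constant attached to the weight function

**Assumption 2.** The weight function $w=-\phi'$ is positive, bounded and Lipschitz, and $\inf\phi=0$. For each $p\in(0,1)$, the function $p\phi(v)+(1-p)\phi(-v)$ has a single critical point, which is its global minimum.

The last requirement is condition (ii) in Li and Bradic's definition of an Arch boosting loss. When $\phi$ is bounded, we scale it so that $\phi(-\infty)=1$.

**Definition 1.** Put $\varepsilon^*(\phi)=\int_0^\infty vw(v)\,dv\big/\int_{\mathbb R}|v|w(v)\,dv$ if the denominator is finite, and $\varepsilon^*(\phi)=0$ otherwise.

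If $\varepsilon^*>0$, then $\phi$ is bounded. We use the functions
$$s(v)=w(v)+w(-v),\qquad \rho(v)=\frac{w(-v)-w(v)}{s(v)},$$
and, for bounded $\phi$,
$$\psi(v)=\int_v^\infty s(u)\,du=\phi(v)+1-\phi(-v).$$
The function $\psi$ decreases from $2$ to $0$, and $\psi(0)=1$.

**Lemma 1.** *Under Assumption 2, $\rho$ is odd and increases strictly from $-1$ to $1$. If $\varepsilon^*>0$, then $\varepsilon^*<\frac12$ and $\phi(0)<\frac12$. In that case*
$$\int_0^\infty k(v)\,v\,s(v)\,[1-2\varepsilon^*-\rho(v)]\,dv\ge0$$
*for every non-increasing $k\ge0$ such that $vk(v)$ is bounded.*

### 3.2 The $\gamma$-robust family

For $\gamma>1$, the loss $\phi_\gamma(v)=(1+e^v)^{-\gamma}$ has $\rho(v)=\tanh((\gamma-1)v/2)$ and satisfies Assumption 2. The case $\gamma=2$ is, up to scaling, the Savage loss of Masnadi-Shirazi and Vasconcelos (2008). It amounts to fitting a logistic curve by least squares.

**Lemma 2.** *We have $\varepsilon^*(\phi_\gamma)=A_\gamma/(2A_\gamma+H_\gamma)$, where*
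$$A_\gamma=\int_0^{1/2}\frac{u^{\gamma-1}}{1-u}\,du,\qquad H_\gamma=\int_0^1\frac{1-u^{\gamma-1}}{1-u}\,du .$$
*As $\gamma$ increases from $1$ to $\infty$, this value decreases strictly from $\frac12$ to $0$.*

**Table 1.** Values of $\varepsilon^*$.

| Loss | $\gamma=1.1$ | $\gamma=1.3$ | $\gamma=1.5$ | $\gamma=2$ | $\gamma=3$ | $\gamma=4$ | logistic |
|---|---|---|---|---|---|---|---|
| $\varepsilon^*$ | 44.3% | 34.4% | 26.6% | 13.9% | 4.2% | 1.4% | 0 |

## 4 Theoretical considerations

Assumptions 1 and 2 are in force throughout. Write $\Delta=\varepsilon^*-\varepsilon$.

### 4.1 Invexity of the risk

A differentiable function is invex if all its critical points are global minima. Assumption 2 gives this property at each $x$ separately, but averaging over $x$ does not preserve it in general. The following inequality takes the place of convexity.

**Lemma 3.** *If $\varepsilon^*>0$, then for every $\theta$,*
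$$\mathbb E[G\,s(F)\rho(F)]\le(1-2\varepsilon^*)\,\mathbb E[|G|\,s(F)].$$

**Theorem 1.** *If $\varepsilon<\varepsilon^*$, then for every $\theta\in\mathbb R^d$,*
$$-\langle\nabla R(\theta),\theta^*\rangle\ge\Delta\,\mathbb E[|G|\,s(F)]>0, \tag{1}$$
$$R(\theta)-L^*\ge\Delta\,\mathbb E\,\psi(Y^*F)\ge\Delta\operatorname{err}(\theta). \tag{2}$$
*In particular, $R$ has no critical point, and $\inf R=L^*$.*

These inequalities are linear in the law of $X$, and their proofs do not use its covariance. They therefore extend to mixtures of symmetric log-concave laws with a finite first moment. Examples are multivariate $t$ laws with a finite mean, and populations containing a subgroup of inflated variance.

### 4.2 Robustness

#### 4.2.1 Breakdown point

Divergence of the coefficients is harmless in classification. We therefore define breakdown as the onset of bias in the boundary.

**Definition 2.** A loss *recovers $\theta^*$ exactly* under a given law if every sequence with $R(\theta_k)\to\inf R$ satisfies $\vartheta(\theta_k)\to0$. Its *breakdown point* at $(f,\theta^*)$ is the infimum of those $\varepsilon$ for which some flip function $\eta\le\varepsilon$ destroys exact recovery.

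**Theorem 2.** *For every $f$ and $\theta^*$, the breakdown point equals $\varepsilon^*(\phi)$. More precisely:*

*(i) If $\varepsilon<\varepsilon^*$, recovery is exact for every $\eta\le\varepsilon$.*

*(ii) If $\varepsilon>\varepsilon^*$, there is a flip function $\eta\le\varepsilon$ for which $R$ attains its minimum and no multiple of $\theta^*$ is a critical point.*

*(iii) If $\varepsilon>\varepsilon^*>0$, then for this flip function no run of the population version of Algorithm 1 has $\vartheta(\theta_t)\to0$.*

Boundedness of the loss is thus not enough. A weight with $w(-v)\asymp v^{-2}$ as $v\to\infty$ gives a bounded loss with breakdown point zero. On the other hand, every $\varepsilon<\frac12$ is tolerated by some $\gamma$-robust loss.

#### 4.2.2 Influence function

Exact recovery also survives outliers in the features. Let $Q$ be a law on $\mathbb R^d\times\{-1,1\}$, with arbitrary labels, such that
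$$Q\big(|\langle\theta^*,x\rangle|\le u(1+\|x\|)\big)\le\Lambda u\qquad\text{for all }u>0. \tag{3}$$
A point mass at any $x$ off the boundary satisfies (3), with $\Lambda=(1+\|x\|)/|\langle\theta^*,x\rangle|$.

**Theorem 3.** *Let $\varepsilon<\varepsilon^*$. There is $c>0$, depending only on $\phi$, such that recovery is exact under $(1-\nu)\mathbb P+\nu Q$ whenever $\nu\le c\Delta/\Lambda$. Consequently, the influence function of the fitted direction is zero at every $(x,y)$ with $\langle\theta^*,x\rangle\ne0$.*

### 4.3 Numerical and statistical convergence

**Theorem 4.** *Let $\varepsilon<\varepsilon^*$ and $n\ge3$. Suppose that $|w'(v)|\le Ke^{-|v|/K}$, as holds for each $\gamma$-robust loss with a suitable $K$. There is $C=C(\phi,\varepsilon,\kappa)$ such that, with probability at least $1-2/n$, Algorithm 1 satisfies*
$$\operatorname{err}(\theta_t)\le C\Big((\alpha t)^{-1/4}+\frac{d\log^3n}{n}\Big)\qquad\text{for all }t\ge1 .$$
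*On the same event, for $t\ge n^4/\alpha$, the set $\{i:Y_i\langle\theta_t,X_i\rangle<0\}$ differs from the set of flipped observations in at most $Cd\log^3n$ indices.*

The rate $d/n$ cannot be improved even without noise (Balcan and Long, 2013). For $\kappa=1$ the constant is free of the dimension. The second assertion is a guarantee for outlier detection: in fixed dimension, linearly many outliers are identified with polylogarithmically many mistakes.

With Gaussian features and uniform flips, symmetry prevents bias. The threshold then appears in the rate of convergence.

**Theorem 5.** *Let $X\sim N(0,I_d)$ with $d$ fixed, let $\eta\equiv\varepsilon<\frac12$, and let $\phi=\phi_\gamma$. Suppose that $\hat R(\hat\theta)\le\inf\hat R+n^{-2}$, and put $\hat u=\hat\theta/\|\hat\theta\|$.*

*(i) If $\varepsilon<\varepsilon^*$, then $\hat u-\theta^*=O_P(n^{-1})$.*

*(ii) If $\varepsilon=\varepsilon^*$, then*
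$$\Big(\frac{n^{1/5}}{\|\hat\theta\|},\ n^{3/5}(\hat u-\theta^*)\Big)\xrightarrow{\ d\ }\big(T,\ \sigma\sqrt T\,N\big).$$
*Here $\sigma>0$ is a constant, and $N$ is standard normal on the orthogonal complement of $\theta^*$. The variable $T\in(0,\infty)$ is independent of $N$ and is the unique minimizer of the Gaussian process (14) below.*

*(iii) If $\varepsilon>\varepsilon^*$, then $\sqrt n(\hat u-\theta^*)$ converges in law to a positive multiple of $N$.*

The quantity $1/\|\hat\theta\|$ plays the part of the bandwidth in the smoothed maximum score estimator of Horowitz (1992). Here the loss selects it, and $\varepsilon^*$ is the noise level beyond which it stops tending to zero.

## 5 Discussion

Li and Bradic report breakdown near 15% for $\gamma=2$, and near 20% for $\gamma=1.5$ and $\gamma=1.3$. Table 1 shows the same gain from lowering $\gamma$. Their experiment uses a discrete design outside Assumption 1, so the closeness of 15% to 13.9% should not be taken as a verification.

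Our results concern linear weak hypotheses and boundaries through the center of symmetry. Some balance between the classes is necessary. For uniform flips at any rate $\varepsilon>0$, we have $\phi(v)-\varepsilon\psi(v)<0$ for large $v$. If an intercept is allowed and one class is rare enough, a constant score therefore has risk below $L^*$, and (2) fails. We do not know whether additive models built from stumps have a comparable threshold.

## Appendix A: Proofs

We write
$$\theta=a\theta^*+b,\quad b\perp\theta^*,\qquad r=1+\|\theta\|,\qquad \delta(\theta)=\vartheta+1/r,\qquad \mathcal E(\theta)=\mathbb E\,\psi(Y^*F).$$
For bounded $\phi$, the excess loss $\ell_\theta=\phi(YF)-\mathbf 1\{Y\ne Y^*\}$ satisfies
$$|\ell_\theta|\le\psi(Y^*F),\qquad \mathbb E[\ell_\theta\mid X]=\phi(Y^*F)-\eta(X)\psi(Y^*F). \tag{4}$$
The operators $P$ and $P_n$ denote population and sample means. Positive constants $c,C$ may change from line to line. They depend only on $\phi$ unless stated otherwise.

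### A.1 Proof of Lemma 1

The derivative of $p\phi(v)+(1-p)\phi(-v)$ is $\frac12s(v)[\rho(v)-(2p-1)]$. By Assumption 2, $\rho$ is a continuous bijection from $\mathbb R$ to $(-1,1)$. It is increasing because the critical points are minima. It is odd by definition, so $w(-v)>w(v)$ for $v>0$. This gives $\varepsilon^*<\frac12$ and $\phi(0)<\frac12$.

Definition 1 says that $\int_0^\infty vs\,[1-2\varepsilon^*-\rho]\,dv=0$. Let $v_0>0$ solve $\rho(v_0)=1-2\varepsilon^*$. We may replace $k(v)$ by $k(v)-k(v_0)$ without changing the integral, and the integrand is then nonnegative. ∎

### A.2 Proof of Lemma 2

Integrate by parts and substitute $u=(1+e^v)^{-1}$. This gives $\int_0^\infty vw=\int_0^\infty\phi_\gamma=A_\gamma$ and
$$\int_{-\infty}^0|v|w=\int_{1/2}^1\frac{1-u^\gamma}{u(1-u)}\,du=\log2+\int_{1/2}^1\frac{1-u^{\gamma-1}}{1-u}\,du=A_\gamma+H_\gamma .$$
As $\gamma$ grows, $A_\gamma$ decreases from $\log2$ to $0$, and $H_\gamma$ increases from $0$. For $\gamma=2$ they equal $\log2-\frac12$ and $1$. ∎

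### A.3 Proof of Lemma 3

By continuity, we may assume that $\theta$ and $\theta^*$ are linearly independent. Then $(F,G)$ has an even log-concave density. By the layer-cake formula, this density is a mixture of indicators of origin-symmetric convex bodies. It suffices to prove the inequality for Lebesgue measure on one such body $\Omega$.

Let $\Omega_v=\{g:(v,g)\in\Omega\}$, and put
$$M(v)=\int_{\Omega_v}|g|\,dg,\qquad N(v)=\int_{\Omega_v}g\,dg .$$
Then $M$ is even and $N$ is odd. We claim that
$$M(u)/u\ge N(v)/v\qquad(0<u\le v).$$
This is clear if $\Omega_v$ is empty. Otherwise $\Omega_v=[m-l,m+l]$ and $\Omega_{-v}=[-m-l,-m+l]$ for some $m,l$. By convexity, $\Omega_u$ contains $[mu/v-l,\ mu/v+l]$. Integrating $|g|\ge g$ over this interval gives $M(u)\ge2lmu/v=(u/v)N(v)$, as claimed.

Define $k(v)=\inf_{0<u\le v}M(u)/u$. It is nonnegative and non-increasing, and $N(v)\le vk(v)\le M(v)$. By Lemma 1,
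$$\int_0^\infty s\,[(1-2\varepsilon^*)M-\rho N]\,dv\ge\int_0^\infty k\,v\,s\,[1-2\varepsilon^*-\rho]\,dv\ge0 .$$
The negative half-line contributes the same amount. ∎

### A.4 Proof of Theorem 1

Since $w(Y^*F)=\frac12s(F)[1-Y^*\rho(F)]$, Lemma 3 gives
$$\begin{aligned}-\langle\nabla R(\theta),\theta^*\rangle&=\mathbb E\big[|G|\,\{w(Y^*F)-\eta(X)s(F)\}\big]\\&=\mathbb E\big[(\tfrac12-\eta(X))|G|s(F)\big]-\tfrac12\mathbb E[Gs(F)\rho(F)]\\&\ge\mathbb E\big[(\varepsilon^*-\eta(X))|G|s(F)\big].\end{aligned}$$
This proves (1). By dominated convergence, $R(\theta+t\theta^*)\to L^*$ as $t\to\infty$. Integrating (1) along this ray yields
$$R(\theta)-L^*\ge\Delta\,\mathbb E\int_0^\infty|G|\,s(Y^*F+t|G|)\,dt=\Delta\,\mathcal E(\theta).$$
Finally, $\psi\ge1$ on $(-\infty,0]$. ∎

### A.5 Auxiliary estimates

We use the following facts about isotropic log-concave laws, all with absolute constants (Lovász and Vempala, 2007; Klivans et al., 2009).

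- One-dimensional marginals have density at most $1$ and satisfy $\mathbb P(|\xi|>u)\le e^{1-u}$.
- Two-dimensional marginals have density at least $c$ on the disc of radius $1/9$, and at most $Ce^{-c\|x\|}$ everywhere.

**Lemma 4.** *If $\varepsilon^*>0$, then*
$$\mathbb E[|G|s(F)]\ge c\,\frac{1+\|b\|}{r^2},\qquad \mathcal E(\theta)\ge c\,\delta(\theta).$$
*If also $a>0$, then $\mathcal E(\theta)\le C(1+\|b\|)/a$.*

*Proof.* Choose orthonormal coordinates with $F=\|\theta\|\xi_1$ and $G=\xi_1\cos\vartheta+\xi_2\sin\vartheta$. Consider the rectangle $|\xi_1|\le1/(20r)$, $|\xi_2|\le1/20$. On it, the density, $s(F)$ and $\psi(Y^*F)$ are all at least $c$. Its area is $c/r$. The Lebesgue average of $|G|$ over it is at least
$$c(|\cos\vartheta|/r+\sin\vartheta)\ge c(1+\|b\|)/r.$$
This proves the first bound and $\mathcal E\ge c/r$. The wedge $\{Y^*F\le0\}$ has probability at least $c\vartheta$, which completes the second bound.

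For the last bound, use $Y^*F\ge a|G|-|\langle b,X\rangle|$. The upper bound on planar densities gives $\mathbb P(Y^*F\le v)\le C(|v|+\|b\|)/a$. Insert this in $\mathcal E(\theta)=\int s(v)\,\mathbb P(Y^*F\le v)\,dv$. ∎

Since $Y^*F\ge\|\theta\|(|G|-\vartheta\|X\|)$, we also have the pointwise bound
$$\psi(Y^*F)\le2\cdot\mathbf 1\{|G|\le2\vartheta\|X\|\}+\psi(\|\theta\||G|/2). \tag{5}$$

### A.6 Proof of Theorem 2

Part (i) follows from (2) and Lemma 4. In the rest of this proof, constants may depend on the whole distribution.

**Choice of the flips.** Write $x=(u,z)$, where $u=\langle\theta^*,x\rangle$ and $z\in\mathbb R^{d-1}$, so that $X=(G,Z)$. Put $\chi=\operatorname{sign}(uz_1)$ and $\eta=\eta_0+\eta_1\chi$. We take $(\eta_0,\eta_1)$ in the nonempty open set
$$\eta_0>\varepsilon^*,\qquad|\eta_1|<\eta_0,\qquad\eta_0+|\eta_1|<\min(\varepsilon,\tfrac12).$$
If $a\theta^*$ is critical, then
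$$\mathbb E\big[V\{w(a|G|)-(\eta_0+\eta_1\chi)s(aG)\}\big]=0\qquad\text{for }V=|G|\text{ and }V=\chi|Z_1| .$$
This is a linear system in $(\eta_0,\eta_1)$. With $s=s(aG)$, its determinant is
$$\mathbb E[|G|s]\,\mathbb E[|Z_1|s]-\mathbb E[\chi|G|s]\,\mathbb E[\chi|Z_1|s].$$
The determinant is positive, because $\chi$ takes each sign with positive probability. The solution is thus a locally Lipschitz function of $a\in\mathbb R$, and its range has planar measure zero. Choose $(\eta_0,\eta_1)$ outside this range. Then no multiple of $\theta^*$ is critical.

**Behavior at infinity when $\varepsilon^*>0$.** Let $D_z=\phi-(\eta_0+\eta_1\operatorname{sign}z_1)\psi$. Use (4), the evenness of $f$ and $\eta$, and the substitution $v=au+\langle b,z\rangle$. For $a>0$ and a unit vector $e\perp\theta^*$, we get
$$a[R(\theta)-L^*]=2\iint_{v>\langle b,z\rangle}D_z(v)\,f\Big(\frac{v-\langle b,z\rangle}a,z\Big)\,dv\,dz,$$
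$$a\langle\nabla R(\theta),e\rangle=2\iint_{v>\langle b,z\rangle}D_z'(v)\langle e,z\rangle\,f\Big(\frac{v-\langle b,z\rangle}a,z\Big)\,dv\,dz .$$
A log-concave density satisfies $f(u,z)\le Ce^{-c\|z\|}$. It is continuous at $(0,z)$ for almost every $z$, since the origin is interior to its convex support.

Suppose that $a_k\to\infty$ and $b_k/a_k\to0$. Suppose also that $b_k=\lambda_ke_k$, with unit vectors $e_k\to e$ and $\lambda_k\to\lambda\in[0,\infty]$. Put $\zeta=\langle e,z\rangle$ and
$$\Psi(\lambda)=2\int f(0,z)\int_{\lambda\zeta}^\infty D_z(v)\,dv\,dz .$$
Dominated convergence gives
$$a_k\langle\nabla R(\theta_k),e_k\rangle\to\Psi'(\lambda),\qquad\text{and}\qquad a_k[R(\theta_k)-L^*]\to\Psi(\lambda)\ \text{ if }\lambda<\infty. \tag{6}$$
Here $\Psi'(\infty)$ means the limit of $\Psi'$. Symmetrizing in $z$,
$$\Psi'(\lambda)=\int\big\{(1-2\eta_0)[\phi(-\lambda\zeta)-\phi(\lambda\zeta)]+2\eta_1\operatorname{sign}z_1\big\}\,\zeta\,f(0,z)\,dz .$$
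Hence $\Psi$ is convex. Also $\Psi'(\infty)>0$, because $1-2\eta_0>2|\eta_1|$. Finally,
$$\Psi(0)=2(\varepsilon^*-\eta_0)\int|v|w(v)\,dv\int f(0,z)\,dz<0 .$$

**Proof of (ii).** It remains to show that the minimum is attained. If $\phi$ is unbounded, Fatou's lemma gives $R(\theta)\to\infty$ as $\|\theta\|\to\infty$, since both labels have positive probability at every $x$.

Let $\phi$ be bounded. Along a divergent sequence with convergent directions, $R$ tends to the misclassification rate of a halfspace. That rate is at least $L^*$, since $\eta<\frac12$. So it suffices to show that $\inf R<L^*$.

For $\varepsilon^*>0$, this follows from (6) with $b_k=0$. For $\varepsilon^*=0$, we have $\int_0^\infty\psi=\infty$. Also $\phi/\psi\to0$ at $+\infty$, because $w/s=(1-\rho)/2\to0$. Thus $\phi(v)-\eta\psi(v)\le-c\psi(v)$ for large $v$. The density of $G$ is bounded, and is bounded below near $0$. Hence (4) gives $a[R(a\theta^*)-L^*]\to-\infty$.

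**Proof of (iii).** Let $\mu_t=-\langle\nabla R(\theta_t),h_t\rangle\ge\kappa\|\nabla R(\theta_t)\|$. The bound on $\alpha$ implies
$$R(\theta_t)-R(\theta_{t+1})\ge\tfrac12\alpha\mu_t^2\ge\tfrac12\kappa\,r_t\|\nabla R(\theta_t)\|\,\log_+(r_{t+1}/r_t). \tag{7}$$
The second inequality uses $\log_+(r_{t+1}/r_t)\le\alpha\mu_t/r_t$. In particular, $\nabla R(\theta_t)\to0$.

Suppose that $\vartheta(\theta_t)\to0$. A bounded subsequence would accumulate at a critical multiple of $\theta^*$, so $r_t\to\infty$. Therefore $R(\theta_t)$ decreases to $L^*$.

The left side of (7) is summable, whereas $\sum_t\log_+(r_{t+1}/r_t)=\infty$. So $r_t\|\nabla R(\theta_t)\|\to0$ along a subsequence. Pass to a further subsequence to which (6) applies. Then $\Psi'(\lambda)=0$, so $\lambda<\infty$ and $\Psi(\lambda)\le\Psi(0)<0$. By (6), $R(\theta_t)<L^*$ for some $t$, a contradiction. ∎

### A.7 Proof of Theorem 3

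Taking $u=1$ in (3) shows that $\Lambda\ge1$. By (3), (4) and (5),
$$Q|\ell_\theta|\le4\Lambda\vartheta+\int_0^\infty s(v)\,Q(\|\theta\||G|\le2v)\,dv\le C\Lambda\,\delta(\theta).$$
Up to an additive constant, the contaminated risk is $(1-\nu)P\ell_\theta+\nu Q\ell_\theta$. By (2) and Lemma 4, this is at least $[(1-\nu)c\Delta-\nu C\Lambda]\,\delta(\theta)$. It tends to zero along $a\theta^*$ as $a\to\infty$. When the bracket is positive, every minimizing sequence therefore has $\delta\to0$.

For a point mass $Q$, the fitted direction is thus constant for small $\nu$, and its derivative at $\nu=0$ vanishes. ∎

### A.8 Proof of Theorem 4

Constants here depend on $(\phi,\varepsilon,\kappa)$.

**Step 1: two uniform bounds.** Consider the events
$$\{YY^*=j,\ Y\langle\theta,X\rangle\in I,\ |G|\ge g\},$$
where $j=\pm1$, $\theta\in\mathbb R^d$, $I$ is an interval and $g\ge0$. They form a class of VC dimension $O(d)$. Apply the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-1/n$, every event $A$ in the class satisfies
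$$|P_nA-PA|\le\sqrt{q\,PA}+q,\qquad q=Cd\log n/n. \tag{8}$$
With probability at least $1-1/n$, we also have
$$\sup_{\|e\|\le1}(P_n+P)\big(|\langle e,X\rangle|-4\log n\big)_+\le Cq. \tag{9}$$
The population part of (9) follows from the tail bound. For the sample part, take a $\frac12$-net $\mathcal N$ of the sphere with at most $5^d$ points. The unit ball lies in $2\operatorname{conv}\mathcal N$, so by convexity it suffices to treat the vectors $2e$ with $e\in\mathcal N$. For these,
$$\mathbb E\exp\{\tfrac14(2|\langle e,X\rangle|-4\log n)_+\}\le1+n^{-1}\mathbb E\exp\{|\langle e,X\rangle|/2\}\le1+C/n .$$
Markov's inequality for the product over the sample, followed by a union bound, gives (9). From now on assume (8) and (9).

The positive and negative parts of $\ell_\theta$ take values in $[0,1]$, and their level sets belong to the class. Integrating (8) gives $|(P_n-P)\ell_\theta|\le2\sqrt{q\mathcal E(\theta)}+2q$. With (2) and (4), this yields
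$$\tfrac12\Delta\,\mathcal E(\theta)-Cq\le P_n\ell_\theta\le2\mathcal E(\theta)+Cq,\qquad\sup_\theta|\hat R(\theta)-R(\theta)|\le C\sqrt q. \tag{10}$$

**Step 2: the empirical gradient.** Put $m=2(1+\|b\|)/r$. There is a unit vector $e$ with
$$|G|\le m(|F|+|\langle e,X\rangle|).$$
For $\|\theta\|\ge1$, use the coordinates of Lemma 4. For $\|\theta\|<1$, take $e=\theta^*$.

Let $I_u=[0,u)$ for $u>0$ and $I_u=(u,0)$ for $u<0$. Then
$$w(v)=-\int\operatorname{sign}(u)\,w'(u)\,\mathbf 1\{v\in I_u\}\,du .$$
For each $u$ and $j$, truncate $|G|\mathbf 1\{YY^*=j,\ YF\in I_u\}$ at height $m(|u|+4\log n)$. By (9), the part removed has sample and population means at most $Cmq$. For the part retained, integrate (8) over $g$ and use $\mathbb P(|F|\le|u|)\le C(1+|u|)/r$. Integrating the result against $|w'(u)|$ gives
$$|\langle\nabla\hat R(\theta)-\nabla R(\theta),\theta^*\rangle|\le Cm\log n\,\big(\sqrt{q/r}+q\big).$$
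Let $S_n=cn/(d\log^3n)$ with $c$ small enough. By (1) and Lemma 4,
$$-\langle\nabla\hat R(\theta),\theta^*\rangle\ge c(1+\|b\|)/r^2\qquad(r\le S_n). \tag{11}$$
In the same range, (8) gives $|\langle\nabla\hat R(\theta),\theta\rangle|\le CP_n\exp\{-|F|/(2K)\}\le C/r$.

For $\|\theta\|\ge1$, the vector $\theta^*-a\theta/\|\theta\|^2$ has length $\|b\|/\|\theta\|$. Its inner product with $-\nabla\hat R(\theta)$ is at least $(c\|b\|-C)/r^2$. Hence there is a constant $B\ge1$ such that
$$r\|\nabla\hat R(\theta)\|\ge c\qquad(r\le S_n,\ \|b\|\ge B). \tag{12}$$

**Step 3: the iterates.** Inequality (7) also holds for $\hat R$. The total decrease of $\hat R$ is at most $\phi(0)<\frac12$, so each step has length at most $1$.

We will choose a large constant $A$, and then a large constant $C_0\ge A$. Fix $S\in[C_0,S_n]$. By (7) and (11), every step taken from $r_t\le S$ lowers $\hat R$ by at least $c\alpha/S^4$. The first time $t_1$ with $r_{t_1}>S$ therefore satisfies $t_1\le CS^4/\alpha$.

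Let $t_0$ be the last time before $t_1$ with $r_{t_0}\le S/A$. Then $r_{t_0+1}\le2S/A$. If $\|b_t\|\ge B$ for all $t_0<t<t_1$, then (7) and (12) force a decrease of at least $c\log(A/2)$. This is impossible for large $A$. Some iterate $\theta$ before time $t_1$ therefore has $r>S/A$ and $\|b\|<B$. For large $C_0$, it follows that $|a|\ge S/(2A)$.

Suppose that $a<0$. Since $1-\phi(v)\le\psi(-v)$, Lemma 4 gives
$$R(\theta)\ge1-\varepsilon-\mathcal E(-\theta)\ge\tfrac12-C/S .$$
By (10) and $q\le C/S$, we obtain $\hat R(\theta)>\phi(0)$ for large $C_0$. This contradicts descent.

Thus $a>0$, and Lemma 4 with (10) gives $P_n\ell_\theta\le C/S$. The same bound holds for all later iterates, since $P_n\ell_\theta$ and $\hat R(\theta)$ differ by a constant. By (10),
$$\operatorname{err}(\theta_t)\le\mathcal E(\theta_t)\le C/S\qquad(t\ge CS^4/\alpha).$$
Take $S=\min\{S_n,(\alpha t/C)^{1/4}\}$. If this is less than $C_0$, the asserted bound is trivial after enlarging $C$.

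Finally, an observation with $Y_i^*\langle\theta_t,X_i\rangle>0$ has negative observed margin exactly when its label was flipped. By (8), the number of other observations is at most $2n\operatorname{err}(\theta_t)+Cnq$. ∎

### A.9 Proof of Theorem 5

Constants here depend on $(\gamma,\varepsilon,d)$. Let $p$ be the standard normal density, $U=|G|$ and $D=\phi-\varepsilon\psi$. Put $m(a)=\mathbb E D(aU)$. By (4),
$$P\ell_\theta=m(\|\theta\|)+(1-2\varepsilon)\,\mathbb E\big[\{\phi(-|F|)-\phi(|F|)\}\mathbf 1\{Y^*F<0\}\big].$$
The last term is at least $c\,\vartheta\min(1,\vartheta\|\theta\|)$. To see this, restrict to the middle third of the planar disagreement wedge, at radius at least $1$.

The class $\{\ell_\theta:\delta(\theta)\le x\}$ is VC-subgraph. By (5), it has an envelope with second moment at most $Cx$. For a VC-subgraph class, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Thus
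$$\mathbb E\sup_{\delta(\theta)\le x}|(P_n-P)\ell_\theta|\le C\sqrt{x/n}. \tag{13}$$
Also $P_n\ell_{\hat\theta}\le n^{-2}$, because $P_n\ell_{a\theta^*}\to0$ as $a\to\infty$.

Suppose that $P\ell_\theta\ge c\,\delta(\theta)^k$ for all $\theta$, with $k\ge1$. Markov's inequality then gives
$$\mathbb P\big(x/2<\delta(\hat\theta)\le x\big)\le Cx^{-k}\big(\sqrt{x/n}+n^{-2}\big).$$
Summing over dyadic $x$ shows that $\delta(\hat\theta)=O_P(n^{-1/(2k-1)})$.

**Proof of (i).** By (2) and Lemma 4, we may take $k=1$.

**Proof of (ii).**

*The drift.* We have $D'=-\frac12s\,(1-2\varepsilon^*-\rho)$, $D(\infty)=0$ and $\int_0^\infty D=0$. So $D$ changes sign once on $[0,\infty)$, from positive to negative, at some $v_1>0$. Hence $m(0)>0$ and, for $a>0$,
$$m(a)=\frac2a\int_0^\infty D(v)\,[p(v/a)-p(v_1/a)]\,dv>0 .$$
As $a\to\infty$,
$$a^3m(a)\to c_1:=p(0)\int_0^\infty(v_1^2-v^2)D(v)\,dv>0 .$$
It follows that $P\ell_\theta\ge c\,\delta(\theta)^3$. Thus $\delta(\hat\theta)=O_P(n^{-1/5})$, and (13) gives $P\ell_{\hat\theta}=O_P(n^{-3/5})$. The bound on the wedge term then yields $\vartheta(\hat\theta)=O_P(n^{-2/5})$.

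*The limit processes.* Let $l(v)=\phi(v)$ for an unflipped observation, and $l(v)=\phi(-v)-1$ for a flipped one. Let $Z$ now denote $Y^*$ times the component of $X$ orthogonal to $\theta^*$. Then $l$, $U$ and $Z$ are independent, $Z$ is standard normal, and $\ell_\theta=l(aU+\langle b,Z\rangle)$. For $a=n^{1/5}/\tau$ with $\tau>0$, define
$$M_n(\tau)=n^{3/5}P_n\,l(aU),\qquad V_n(\tau)=n^{3/5}P_n[l'(aU)Z].$$
The function $l$ decays exponentially at $+\infty$, and its first three derivatives are $O(e^{-|v|})$. Lyapunov's theorem gives convergence of the finite-dimensional laws. On compact subsets of $(0,\infty)$, the increments have variance $O(|\tau-\tau'|^2)$ and the means converge uniformly, which gives tightness.

So $(M_n,V_n)$ converges weakly on compact sets to a continuous Gaussian pair $(M,V)$, where
$$\mathbb EM(\tau)=c_1\tau^3,\qquad\operatorname{Cov}(M(\tau),M(\tau'))=2p(0)\int_0^\infty\mathbb E[l(u/\tau)\,l(u/\tau')]\,du. \tag{14}$$
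Since $Z$ is centered and independent of $(l,U)$, the processes $M$ and $V$ are independent. Moreover,
$$V(\tau)\sim N(0,\tau\sigma_1^2I),\qquad\sigma_1^2=2p(0)\int_0^\infty\mathbb E\,l'(v)^2\,dv .$$

*The scale is nondegenerate.* The covariance in (14) is homogeneous of degree one and is $O(\min(\tau,\tau'))$. Hence $2^{j/2}(M-\mathbb EM)(2^{-j})$, $j\ge1$, is a nondegenerate stationary Gaussian sequence whose correlations tend to zero. It is ergodic, so it falls below $-1$ infinitely often. Thus $\inf M<0$ almost surely.

It follows that, with probability arbitrarily close to one for large $n$, $n^{3/5}P_n\ell_{\hat\theta}$ lies below a negative constant. On the set $\{\delta\le xn^{-1/5}\}$, however, $P\ell_\theta\ge0$, and (13) bounds the expected supremum of $(-n^{3/5}P_n\ell_\theta)_+$ by $C\sqrt x$. Letting $x\downarrow0$ shows that $n^{1/5}\delta(\hat\theta)$ is bounded away from zero in probability. Since $\vartheta(\hat\theta)=O_P(n^{-2/5})$, the variable $\hat\tau=n^{1/5}/\hat a$ is tight in $(0,\infty)$, and $\hat b=o_P(1)$.

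*The expansion.* By the same variance estimates, uniformly on compact sets of $\tau$,
$$n^{1/5}P_n[l''(aU)ZZ^\top]\xrightarrow{P}\tau\sigma_2I,\qquad\sigma_2=-2p(0)D'(0)=2p(0)w(0)(1-2\varepsilon)>0 .$$
For $\|b\|\le1$, the third-order Taylor remainder of $P_n\ell_\theta$ in $b$ is at most
$$C\|b\|^3P_n\big[\|Z\|^3e^{\|Z\|-aU}\big]=\|b\|^3\,O_P(n^{-1/5}).$$
Put $b=n^{-2/5}\beta$. Uniformly for $\tau$ in compact sets and $b=o(1)$,
$$P_n\ell_\theta=n^{-3/5}M_n(\tau)+n^{-1}\Big\{\langle\beta,V_n(\tau)\rangle+\big(\tfrac12\tau\sigma_2+o_P(1)\big)\|\beta\|^2\Big\}.$$
Comparison with $\beta=0$ gives $\hat\beta=O_P(1)$. Completing the square then gives $\hat\beta=-V_n(\hat\tau)/(\hat\tau\sigma_2)+o_P(1)$. Comparison with positive multiples of $\theta^*$ gives $M_n(\hat\tau)\le\inf M_n+o_P(1)$.

Every joint subsequential limit of $(\hat\tau,M_n,V_n)$ thus has a minimizer of $M$ as its first component. A continuous Gaussian process on $(0,\infty)$ with nondegenerate increments has at most one minimizer almost surely (Kim and Pollard, 1990, Lemma 2.6). Hence $\hat\tau$ converges jointly to $T=\arg\min M$, which is independent of $V$. Finally,
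$$n^{3/5}(\hat u-\theta^*)=\hat\tau\hat\beta+o_P(1)\xrightarrow{\ d\ }-V(T)/\sigma_2 .$$
Since $\|\hat\theta\|/\hat a\to1$ in probability, this proves (ii) with $\sigma=\sigma_1/\sigma_2$.

**Proof of (iii).** Let $v_0>0$ solve $\rho(v_0)=1-2\varepsilon$. Then $m'(a)$ is a smooth negative multiple of $J(1/(2a^2))$, where
$$J(\lambda)=\int_0^\infty v\,s(v)\,[\rho(v_0)-\rho(v)]\,e^{-\lambda(v^2-v_0^2)}\,dv .$$
We have $J'>0$ and $J(\infty)=\infty$. Also $J(0)<0$, because $\varepsilon>\varepsilon^*$. So $m$ has a unique minimizer $a_0\in(0,\infty)$, with $m''(a_0)>0$ and $m(a_0)<0=m(\infty)$.

Consequently, $a_0\theta^*$ is a well-separated minimizer of $R$, and (13) gives consistency. Integration by parts and $m'(a_0)=0$ give $\mathbb ED''(a_0U)=-2p(0)D'(0)/a_0>0$. The Hessian at $a_0\theta^*$ is therefore the positive definite matrix $\operatorname{diag}\big(m''(a_0),\ \mathbb ED''(a_0U)\,I\big)$.

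The loss is smooth and Lipschitz in $\theta$, with a square-integrable Lipschitz constant. A consistent near-minimizer of such a criterion is asymptotically normal with the sandwich covariance (van der Vaart, 1998, Theorem 5.23). The block of this covariance orthogonal to $\theta^*$ is a positive multiple of the identity. The delta method completes the proof. ∎
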